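# Committees of Five Members for Systems of Linear Inequalities on the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite system of strict linear inequalities on the plane is shown to have a committee of five members if and only if each subsystem of at most 21 inequalities has one. An equivalent condition is that among any 27 inequalities of the system, repetitions allowed, some 17 have a common solution. Both criteria are sharp. They extend Kobylkin's criterion for three members and follow from a theorem on committees of $q$ members for plane systems with at least $q-2$ marked maximal consistent subsystems. For unrestricted systems no further extension exists: subsystems of bounded size do not determine the existence of a committee of $q$ members for any odd $q\ge7$ on the plane, or for any odd $q\ge3$ in higher dimensions.

## 1. INTRODUCTION

We study when the size of a minimal committee can be recognized from small subsystems. Consider a system

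$$(c_j,x)>b_j,\qquad j=1,\dots,m,\qquad c_j,x\in\mathbb R^n,\quad c_j\ne0. \tag{1}$$

We identify it with the set $\mathcal D$ of open half-spaces defined by its inequalities. A *collection* of points or inequalities may contain repetitions, which are always counted.

**Definition 1.** A collection of $q$ points is a *$q$-committee* [1] of system (1) if every half-space of $\mathcal D$ contains more than $q/2$ of them. A committee with the least possible $q$ is *minimal*.

Any one member can be deleted from a committee of even size. A $q$-committee can be extended to a $(q+2)$-committee by adding two distant points $\pm v$ in a generic direction. We therefore take $q=2k+1$ throughout. A $q$-committee then exists exactly when a minimal committee exists and has at most $q$ members.

**Definition 2.** The *Helly number* $H(n,q)$ is the least integer $H$ such that a system (1) has a $q$-committee whenever all its subsystems of at most $H$ inequalities have one. If no such integer exists, $H(n,q)=\infty$.

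**Problem.** Determine $H(n,q)$.

Helly's theorem covers the cases $q=1$ and $n=1$. The closest earlier result is due to Kobylkin [2, Theorem 4.1]: an inconsistent plane system possessing a committee has a 3-committee exactly when any five of its inequalities include four with a common solution. In particular, $H(2,3)\le5$.

For five members, Khachai [3] classified committees of arbitrary constraint systems through graphs of maximal consistent subsystems. Kobylkin [4] gave a method of reducing the $q$-member problem by eliminating constraints. We know of no earlier bound on $H(2,5)$. Helly numbers for the related problem of placing at least one of several points in every set were studied by Danzer and Grünbaum [5] for boxes and by Katchalski and Nashtir [6] for homothetic triangles.

This paper settles all the remaining cases:

$$H(2,5)=21,\qquad H(2,q)=\infty\ \ (q\ge7),\qquad H(n,q)=\infty\ \ (n\ge3,\ q\ge3).$$

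For five members on the plane we also obtain a criterion in Kobylkin's form, with the numbers 27 and 17 in place of 5 and 4 and with repetitions allowed. Section 2 contains the geometric tools. The criteria and their sharpness are proved in Section 3, and the infinite cases are treated in Section 4.

## 2. AUXILIARY PROPERTIES OF PLANE SYSTEMS

Two standard observations will be used in every dimension.

*Pairs.* Any two inequalities of a system are satisfied by a common member of any given committee.

*Averaging.* Suppose that each inequality is satisfied by at least a fraction $\rho$ of some collection of points. Then, for any collection of $N$ inequalities, one of these points satisfies at least $\rho N$ of them.

### Marked subsystems

An *MCS* is a consistent subsystem that is maximal by inclusion. The next notion is Kobylkin's, as is the idea of using it to fix members of a committee.

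**Definition 2.1.** An MCS is *marked* if it contains a pair of inequalities, its *determining pair*, that lies in no other MCS.

The definition in [2] includes one more requirement, which we do not need. Thus the following published result remains valid for our definition.

**Proposition 2.1** ([2, Proposition 2.4]). *An inconsistent plane system that has a committee has at least three marked MCSs.*

We also use Mazurov's theorem [1] that system (1) has a committee whenever any two of its inequalities are consistent.

**Proposition 2.2.** *Let $T_1,\dots,T_\nu$ be distinct marked MCSs. Let $h_i$ be a solution of $T_i$, and let $W_i$ be the solution set of its determining pair. Then the sets $W_i$ are pairwise disjoint, and every $D\in\mathcal D$ that meets $W_i$ contains $h_i$.*

**Proof.** If $D$ meets $W_i$, then $D$ and the $i$th pair lie in an MCS, which must be $T_i$. If $W_i$ meets $W_j$, an MCS containing both pairs equals both $T_i$ and $T_j$. ∎

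### Half-planes on a convex set

**Lemma 2.1.** *Let $C\subseteq\mathbb R^2$ be convex, and let half-planes $D_1,\dots,D_4$ have a common point $h$. If*

$$D_1\cap D_2\cap C=D_3\cap D_4\cap C=\varnothing,$$

*then $D_i\cap D_j\cap C=\varnothing$ for some $i\in\{1,2\}$ and $j\in\{3,4\}$.*

**Proof.** Otherwise choose a point in each of these four sets, and let $C_0\subseteq C$ be their convex hull. Since $h\notin C_0$, the rays from $h$ that meet $C_0$ fill an angle smaller than $\pi$. Order them by direction. The rays meeting the convex set $D_i\cap C_0$ form an interval $I_i$.

On a ray of $I_i$, the first point of $C_0$ lies between $h$ and a point of $D_i$, so it belongs to $D_i$. Hence $I_i$ meets $I_j$ exactly when $D_i\cap D_j\cap C_0\neq\varnothing$. In particular, $I_1\cap I_2=I_3\cap I_4=\varnothing$, and we may assume that $I_1$ precedes $I_2$ and $I_3$ precedes $I_4$. An element of $I_1\cap I_4$ then both precedes and follows an element of $I_2\cap I_3$, a contradiction. ∎

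For a finite set $\mathcal B$ of open half-planes, each meeting $C$, define a graph $G(\mathcal B,C)$ on $\mathcal B$ by joining $D$ and $D'$ when $D\cap D'\cap C=\varnothing$. The next lemma reduces to Tucker's observation on circular arcs covered by two cliques (see Hell and Huang [7]). We include a full proof.

**Lemma 2.2.** *If $C$ is nonempty, open and convex, and $G(\mathcal B,C)$ is bipartite, then there are two points of $C$ such that each member of $\mathcal B$ contains at least one of them.*

**Proof.** Take a convex polygon $C_0\subset C$ containing a point of every nonempty set $D\cap D'\cap C$, where $D=D'$ is allowed. A nonempty intersection of two half-planes is convex and unbounded. If it meets $C_0$, it therefore meets the boundary of $C_0$.

We look for both points on this boundary, so half-planes containing the entire boundary may be discarded. We may assume that some half-planes remain. They cut open arcs from the boundary. Shrink these to closed arcs, preserving all pairwise intersections. Two arcs are now disjoint exactly when their half-planes are adjacent.

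Identify the boundary with $\mathbb R/\mathbb Z$ and lift the arcs to intervals of $\mathbb R$. Let $\varphi(p)$ be the least right end of a lifted interval whose left end exceeds $p$. The function $\varphi$ is nondecreasing, $\varphi(p)>p$, and $\varphi(p+1)=\varphi(p)+1$.

If $\varphi(\varphi(p))\ge p+1$ for some $p$, every interval with left end in $(p,p+1]$ contains $\varphi(p)$ or $p+1$. This gives the required two points.

Suppose instead that $\varphi(\varphi(p))<p+1$ for all $p$. Put $p_0=0$ and $p_t=\varphi(p_{t-1})$, and choose lifted intervals $J_t\subset(p_{t-1},p_t]$. The arcs of $J_t$ and $J_{t+1}$ are disjoint, because $p_{t+1}<p_{t-1}+1$.

The numbers $p_{2j+1}-j$ strictly decrease and belong to the locally finite set of right ends. So there is a least $j$ with $p_{2j+1}-j\le0$, and $j\ge1$. Applying $\varphi$ to $p_{2j-1}-(j-1)>0$ gives $p_{2j}-j\ge p_1-1$. Thus

$$J_{2j+1}-j\subset(p_1-1,0],\qquad J_1\subset(0,p_1],$$

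and these two arcs are disjoint as well. The arcs of $J_1,\dots,J_{2j+1}$ form a closed walk of odd length in a bipartite graph, which is impossible. ∎

## 3. CRITERIA FOR A COMMITTEE OF FIVE MEMBERS

### Systems with at least $q-2$ marked MCSs

For $q=2k+1\ge5$, put

$$\nu=q-2,\qquad w=2\nu,\qquad N=\nu(2q-1),\qquad L=(k+1)w-k.$$

Direct calculation gives

$$(k+1)N=qL+1,\qquad 2L-N=w-1. \tag{2}$$

**Theorem 3.1.** *Let $q\ge5$ be odd. Suppose that any two inequalities of a plane system are consistent and that the system has at least $q-2$ marked MCSs. The following are equivalent:*

*(a) the system has a $q$-committee;*

*(b) every subsystem of at most $7(q-2)$ inequalities has a $q$-committee;*

*(c) in every collection of $N$ inequalities of the system, some $L+1$ have a common solution.*

**Proof. Necessity.** Clearly (a) implies (b). It implies (c) by averaging and (2).

**Sufficiency.** Suppose that there is no $q$-committee. We construct an *obstruction*: a collection of $N$ inequalities, at most $7\nu$ of them distinct, of which no point satisfies more than $L$. An obstruction refutes (c). By averaging, its distinct inequalities have no $q$-committee, so it also refutes (b).

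Fix $\nu$ marked MCSs, with $h_i$ and $W_i$ as in Proposition 2.2. Let $s(D)$ be the number of indices $i$ with $h_i\in D$. For a collection $S$ of half-planes, let $S(x)$ be the number of its members containing $x$.

**Step 1. Reduction to a smaller collection.** It suffices to find a collection $S$ from $\mathcal D$ with at most $5\nu$ distinct members, and an integer $M$, such that

$$\max_x S(x)\le M,\qquad |S|=2M-w+1,\qquad 0\le L-M\le \nu M-\sum_{D\in S}s(D). \tag{3}$$

Indeed, the last expression equals $\sum_i(M-S(h_i))$. We can therefore choose integers $0\le\mu_i\le M-S(h_i)$ with sum $L-M$. For each $i$, add to $S$ exactly $\mu_i$ copies of each inequality of the $i$th determining pair. By (2), the new collection has $N$ members, and at most $7\nu$ are distinct.

A point outside all the sets $W_i$ lies in at most $M+\sum_j\mu_j=L$ members. A point $x\in W_i$ lies in no other $W_j$ and satisfies $S(x)\le S(h_i)$, by Proposition 2.2. It lies in at most $S(h_i)+\mu_i+\sum_j\mu_j\le L$ members. We have obtained an obstruction.

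**Step 2. Classification of the half-planes.** If $s(D)\le k-2$ for some $D$, let $S$ consist of $M=w-1$ copies of $D$. Then (3) holds, since

$$L-M=k(w-1)+1\le(k+1)(w-1)\le(\nu-s(D))M.$$

We may thus assume that $s(D)\ge k-1$ for all $D$. Put

$$\mathcal A=\{D:s(D)=k-1\},\qquad \mathcal B=\{D:s(D)=k\},\qquad C=\bigcap_{A\in\mathcal A}A.$$

The set $\mathcal A$ is nonempty, since otherwise $h_1,\dots,h_\nu$ would already be a committee.

We shall find half-planes $D_1,\dots,D_{2r+1}\in\mathcal A\cup\mathcal B$, with $2r+1\le3\nu$, and a list $A_1,\dots,A_w\in\mathcal A$, such that every point $x$ satisfies

$$|\{t:x\in D_t\}|\le r+v(x),\qquad\text{where } v(x)=|\{l:x\notin A_l\}|. \tag{4}$$

A list with fewer than $w$ entries is sufficient, since adding arbitrary entries from $\mathcal A$, with repetitions if necessary, preserves (4).

Given (4), let $S$ consist of all the $D_t$ and $A_l$, and let $M=r+w$. The first two conditions of (3) are immediate. Moreover,

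$$\nu M-\sum_{D\in S}s(D)\ge(2k-1)(r+w)-k(2r+1)-(k-1)w=k(w-1)-r=L-M.$$

This number is nonnegative because $r<w$. It remains to establish (4).

**Step 3. Finding an odd cycle.** Suppose that $C$ is empty or is missed by a member of $\mathcal B$. Helly's theorem and pairwise consistency give three half-planes without a common point, two in $\mathcal A$ and the third in $\mathcal A\cup\mathcal B$. Taking them as $A_1,A_2,D_1$ gives (4) with $r=0$.

In the remaining case the graph $G=G(\mathcal B,C)$ is defined. If it were bipartite, the two points of Lemma 2.2, together with $h_1,\dots,h_\nu$, would form a $q$-committee. Hence $G$ has an odd cycle. Let $D_1,\dots,D_\ell$, with $\ell=2r+1$, be a shortest one. It has no chords.

Every edge $DD'$ has a *witness*, that is, a half-plane $A\in\mathcal A$ with $D\cap D'\cap A=\varnothing$. This follows from Helly's theorem, since $D\cap C$, $D'\cap C$ and $D\cap D'$ are nonempty.

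Say that $x$ *covers* an edge if it belongs to both its half-planes, and let $e(x)$ be the number of cycle edges covered by $x$. Counting over the edges gives

$$2\,|\{t:x\in D_t\}|\le2r+1+e(x).$$

It is therefore enough to prove that $\ell\le3\nu$ and to list at most $w$ witnesses so that $e(x)\le2v(x)$ for all $x$.

**Step 4. Bounding the cycle and the number of witnesses.** If $\ell\le5$, list one witness for each edge. This suffices, since $\nu\ge3$ and $e(x)\le v(x)$.

Let $\ell\ge7$. Each $D_t$ contains $k$ of the $2k-1$ points $h_i$, so every edge is covered by some $h_i$. Assign one such index $i$ to each cycle edge as its color. By Lemma 2.1, two edges of the same color either share a vertex or are joined by an edge of $G$. As there are no chords, their positions on the cycle differ by at most two. Since $\ell\ge7$, each color class lies within three consecutive edges. Hence $\ell\le3\nu$.

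For a class of at most two edges, list one witness for each edge. For a class of three edges, say $D_1D_2$, $D_2D_3$, $D_3D_4$, list only witnesses $A$ and $A'$ of the first and last edges. Apply Lemma 2.1 to these four half-planes and the convex set $A\cap A'\supseteq C$. The pairs $D_1D_3$, $D_1D_4$ and $D_2D_4$ are not edges of $G$, so each has a common point in $C$. Consequently,

$$D_2\cap D_3\cap A\cap A'=\varnothing.$$

A point of $A\cap A'$ thus covers none of the three edges. A point in exactly one of $A,A'$ covers at most two of them, and any other point covers at most three.

We have listed at most $2\nu=w$ witnesses, and summation over the colors gives $e(x)\le2v(x)$. This establishes (4) and completes the proof. ∎

### Arbitrary plane systems

For $q=3$, the formulas for $N$ and $L+1$ return Kobylkin's numbers 5 and 4. For $q=5$, the hypotheses of Theorem 3.1 can be removed.

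**Theorem 3.2.** *For every system (1) on the plane, the following are equivalent:*

*(a) the system has a committee of five members;*

*(b) every subsystem of at most 21 inequalities has a committee of five members;*

*(c) in every collection of 27 inequalities of the system, repetitions allowed, some 17 have a common solution.*

**Proof.** All three statements hold for a consistent system. All three fail if some pair of inequalities is inconsistent; for (c), take 13 copies of one and 14 of the other. In the remaining case, Mazurov's theorem and Proposition 2.1 supply three marked MCSs. Theorem 3.1 applies with $q=5$, $N=27$ and $L=16$. ∎

Averaging and condition (c) give the following consequence.

**Corollary 3.2.1.** *If each inequality of a plane system is satisfied by more than $16/27$ of the members of one finite collection of points, then the system has a committee of five members.*

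### Sharpness of the constants

**Example 1.** On the plane $x_1+x_2+x_3=0$, consider the following 21 inequalities, where $i,j\in\{1,2,3\}$ and $i\neq j$:

$$\begin{aligned}
P_i&:\ x_i<-4, &\qquad Q_{ij}&:\ 2x_i-x_j<-12,\\
A_{ij}&:\ 2x_i-x_j>-27, &\qquad E_{ij}&:\ 12x_i-11x_j<-28.
\end{aligned} \tag{5}$$

**Proposition 3.1.**

*(a) System (5) has no 5-committee.*

*(b) Every proper subsystem of (5) has a 5-committee.*

*(c) There is a collection of 27 points such that each inequality of (5) is satisfied by 16 of them.*

**Proof.** (a) Let $\{i,j,l\}=\{1,2,3\}$, and let $W_l$ be the solution set of $E_{ij},E_{ji}$. If $e,e'$ are the left-hand sides of these two inequalities, then

$$23x_i=12e+11e',\qquad 23(2x_i-x_j)=13e+10e'.$$

On $W_l$ we therefore have $x_i,x_j<-28$, $x_l>56$ and $2x_i-x_j<-28$. It follows that $W_1,W_2,W_3$ are pairwise disjoint, that $A_{ij}$ fails on $W_j\cup W_l$, and that $P_i$ and $Q_{ij}$ fail on $W_i$.

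A 5-committee has a member in each $W_l$. Both remaining members must satisfy every $A_{ij}$, and at least one of them must satisfy each inequality of the cyclic sequence

$$P_1,\ Q_{21},\ Q_{12},\ P_2,\ Q_{32},\ Q_{23},\ P_3,\ Q_{13},\ Q_{31}.$$

The sequence has odd length, so one of these two members satisfies two consecutive inequalities. Since $Q_{ij}$ and $Q_{ji}$ together imply $x_j<-12$, this member satisfies $Q_{ij}$ and $P_j$ for some $i,j$. Then $x_j<-4$ and $x_i<-8$, whence $2x_i-x_l=3x_i+x_j<-28$. This contradicts $A_{il}$.

(b) Let $h_l$ have $l$th coordinate 58 and other coordinates $-29$. It satisfies $P_i,Q_{ij},E_{ij}$ whenever $i\ne l$, and it satisfies both inequalities $A_{lj}$. Thus $h_1,h_2,h_3$ give one vote to each $A_{ij}$ and two votes to every other inequality. The table lists the indices of the inequalities satisfied by five more points.

| Point | $P$ | $Q$ | $E$ | $A$ |
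|---|---|---|---|---|
| $a=(10,-2,-8)$ | 3 | 21, 31, 32 | 21, 31, 32 | all |
| $a'=(-2,-8,10)$ | 2 | 13, 21, 23 | 13, 21, 23 | all |
| $a''=(-2,10,-8)$ | 3 | 12, 31, 32 | 12, 31, 32 | all |
| $u=(-7,-5,12)$ | 1, 2 | 13, 23 | 12, 13, 23 | all |
| $b=(-9,-5,14)$ | 1, 2 | 12, 13, 23 | 12, 13, 23 | all but 13 |

Finally, $g=(-20,42,-22)$ satisfies $A_{13}$ and every inequality satisfied by $h_2$ except $E_{13}$. We obtain the following committees.

| Deleted inequality | Committee of the other 20 inequalities |
|---|---|
| $P_1$ | $h_1,h_2,h_3,a',a''$ |
| $Q_{12}$ | $h_1,h_2,h_3,a,u$ |
| $A_{13}$ | $h_1,h_2,h_3,a,b$ |
| $E_{13}$ | $h_1,g,h_3,a,b$ |

Permutations of the coordinates cover all other deletions.

(c) Take five copies of each $h_l$, the six coordinate permutations of $a$, and the six permutations of $b$. By symmetry and the first table, each $P_i$ receives $10+2+4$ votes. Each $Q_{ij}$ and each $E_{ij}$ receives $10+3+3$ votes, and each $A_{ij}$ receives $5+6+5$. ∎

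**Corollary 3.2.2.** *We have $H(2,5)=21$. The constant $16/27$ in Corollary 3.2.1 cannot be decreased. Furthermore, a plane system may have no 5-committee even though, in every collection of $t\le26$ inequalities, at least $3t/5$ have a common solution.*

**Proof.** The first two statements follow from Theorem 3.2 and Proposition 3.1. For the last, take any collection of $t\le26$ inequalities of (5). By averaging, some point satisfies $z\ge16t/27$ of them. Then $5z\ge3t-t/27>3t-1$, so $5z\ge3t$. ∎

## 4. LARGER COMMITTEES AND HIGHER DIMENSIONS

We now construct systems in which the absence of a committee depends on an arbitrarily long chain of implications.

### Switching cycles

Let $n\ge2$, and let $K\subset\mathbb R^n$ consist of $q=2k+1\ge3$ points, no three collinear. An affine function is *median at* $x\in K$ if it vanishes at $x$, is positive at $k$ points of $K$, and is negative at the other $k$.

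Such a function exists for every $x\in K$. Indeed, in the $n$-dimensional space of affine functions vanishing at $x$, the other points of $K$ define distinct hyperplanes. Move from a generic $f$ to $-f$, crossing these hyperplanes one at a time. The number of positive values changes by one at each crossing and passes through $k$. The median functions at $x$ form an open subset of this space.

**Definition 4.1.** A *switching cycle* in $K$ consists of distinct points $x_1,\dots,x_p\in K$, where $p\ge2$, vectors $d_i$, and affine functions $f_i,g_i$, all indexed modulo $p$, such that:

1. $g_i$ is median at $x_i$ and vanishes on the line $\lambda_i=x_i+\mathbb Rd_i$;
2. $f_i$ vanishes at $x_i$ and $x_{i+1}$, is positive at $k$ points of $K$, and is negative at the other $k-1$;
3. $f_i(x_i+d_i)<0<f_i(x_{i+1}+d_{i+1})$.

**Lemma 4.1.** *If $K$ has a switching cycle, then $H(n,q)=\infty$.*

**Proof.** Fix a positive integer $H$. We construct a system without a $q$-committee in which every subsystem of at most $H$ inequalities has one. For $t\in\mathbb R^p$, let $K(t)$ be obtained from $K$ by replacing each $x_i$ with $x_i+t_id_i$.

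**Step 1. Locating the members.** Choose disjoint closed balls $U_x$ centered at the points $x\in K$. Make them so small that each $f_i$ and $g_i$ has no zero in $U_x$ unless it vanishes at $x$.

For every $x$, choose $(n-1)q+1$ median functions at $x$, any $n$ of them linearly independent. Take $\varepsilon>0$ so small that, for each $x$, the intersection of any $n$ of the corresponding strips $|f|<\varepsilon$ lies in $U_x$. Let $\mathcal D_0$ consist of all the inequalities $f>-\varepsilon$ and $f<\varepsilon$ for the chosen functions.

The set $K$ is a committee of $\mathcal D_0$, and so is $K(t)$ for small $t$. Conversely, a $q$-committee of $\mathcal D_0$ has a member in every strip. For each $x$, some member therefore lies in $n$ of the strips chosen for $x$. Thus the committee has exactly one member in each ball. Denote its member in $U_{x_i}$ by $y_i$.

Call an affine function *close* to $f\in\{f_i,g_i\}$ if it has the sign of $f$ on every ball $U_x$ with $f(x)\ne0$. All sufficiently small perturbations of $f$ are close to it. For a collection with one point in each ball, Definition 4.1 gives two rules:

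- if $F$ is close to $g_i$, the inequality $F>0$ has a majority exactly when $y_i$ satisfies it, and the same holds for $F<0$;
- if $F$ is close to $f_i$, the inequality $F>0$ has a majority exactly when $y_i$ or $y_{i+1}$ satisfies it.

**Step 2. Constructing the chain.** Put $R=H+p$ and take a small $\eta>0$. The subscripts of $x,d,f,g,y,t$ are still read modulo $p$. For $s=1,\dots,R$, choose an affine function $F_s$ close to $f_s$ that vanishes at

$$x_s+(2s-1)\eta d_s\quad\text{and}\quad x_{s+1}+(2s+2)\eta d_{s+1},$$

strictly decreases along $d_s$, and strictly increases along $d_{s+1}$. This is possible for small $\eta$, because the two points tend to distinct zeros of $f_s$, so that $F_s$ can be chosen to tend to $f_s$. We also take $\eta$ small enough that $K(t)$ is a committee of $\mathcal D_0$, with $x_i+t_id_i\in U_{x_i}$, whenever $\max_i|t_i|\le(2R+1)\eta$.

By adding small affine functions to $g_1$ and $g_{R+1}$, choose functions $F_0$ and $F_{R+1}$ close to them such that

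- $F_0(x_1+\tau d_1)$ is a positive multiple of $\tau-2\eta$;
- $F_{R+1}(x_{R+1}+\tau d_{R+1})$ is a positive multiple of $(2R+1)\eta-\tau$.

Let $\mathcal D_1$ consist of the inequalities $F_s>0$, $0\le s\le R+1$. For $K(t)$, their majority conditions are

$$\begin{aligned}
F_0:&\quad t_1>2\eta,\\
F_s:&\quad t_s<(2s-1)\eta\ \ \text{or}\ \ t_{s+1}>(2s+2)\eta\qquad(1\le s\le R),\\
F_{R+1}:&\quad t_{R+1}<(2R+1)\eta.
\end{aligned} \tag{6}$$

These conditions are inconsistent even with nonstrict signs. Indeed, induction gives $t_s\ge2s\eta$ for $s=1,\dots,R+1$, contrary to the last condition.

Now omit $F_\sigma$, where $p\le\sigma\le R$, and define $t$ by $t_s=(2s+1)\eta$ for $\sigma-p<s\le\sigma$. By periodicity, $t_s>2s\eta$ for all $1\le s\le\sigma$, so the conditions for $F_0,\dots,F_{\sigma-1}$ hold. For $s>\sigma$ we have

$$t_s\le(2(s-p)+1)\eta<(2s-1)\eta,$$

so the conditions for $F_{\sigma+1},\dots,F_{R+1}$ hold too.

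**Step 3. Confining the members to the lines.** For each $i$, choose $n-1$ linearly independent affine functions $g$ that vanish on $\lambda_i$ and are close to $g_i$. Their common zero set is $\lambda_i$. For small $\delta>0$, the functions $g\pm\delta$ are also close to $g_i$. Let $\mathcal D_2(\delta)$ consist of all the inequalities $g>-\delta$ and $g<\delta$, and put

$$\mathcal D(\delta)=\mathcal D_0\cup\mathcal D_1\cup\mathcal D_2(\delta).$$

Every $K(t)$ constructed in Step 2 is a committee of $\mathcal D_0\cup\mathcal D_2(\delta)$. A subsystem of $\mathcal D(\delta)$ with at most $H$ inequalities omits one of the $H+1$ inequalities $F_\sigma>0$, $p\le\sigma\le R$. It therefore has a $q$-committee.

Suppose that $\mathcal D(\delta)$ had a $q$-committee for arbitrarily small $\delta$. By Step 1, its member $y_i\in U_{x_i}$ would satisfy $|g(y_i)|<\delta$ for each $g$ chosen for $\lambda_i$. Along a subsequence with $\delta\to0$, the points $y_i$ would converge to points $x_i+t_id_i$. The system $\mathcal D_1$ does not depend on $\delta$, so the two rules of Step 1 would give the nonstrict form of (6) in the limit. This is impossible. Hence $\mathcal D(\delta)$ has no $q$-committee when $\delta$ is small enough. ∎

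### The infinite Helly numbers

**Theorem 4.1.** *Let $q$ be odd. If $n=2$ and $q\ge7$, or if $n\ge3$ and $q\ge3$, then $H(n,q)=\infty$.*

**Proof.** We exhibit switching cycles. Conditions 1–3 survive small displacements of the points outside the cycle. Since our cycles contain no three collinear points, such displacements remove all collinear triples from $K$. Coordinates are denoted by $\xi_1,\dots,\xi_n$.

For $n=2$ and $q=7$, take

$$x_1=(0,1),\quad x_2=(-1,0),\quad x_3=(1,0),\qquad d_1=(-2,-1),\quad d_2=(4,1),\quad d_3=(2,-1).$$

The table gives the other four points, the functions, and their values.

| Function | $x_1$ | $x_2$ | $x_3$ | $(-6,-1)$ | $(-7,-2)$ | $(4,-1)$ | $(4,4)$ |
|---|---|---|---|---|---|---|---|
| $f_1=1+\xi_1-\xi_2$ | 0 | 0 | 2 | −4 | −4 | 6 | 1 |
| $f_2=-\xi_2$ | −1 | 0 | 0 | 1 | 2 | 1 | −4 |
| $f_3=1-\xi_1-\xi_2$ | 0 | 2 | 0 | 8 | 10 | −2 | −7 |
| $g_1=\xi_1-2\xi_2+2$ | 0 | 1 | 3 | −2 | −1 | 8 | −2 |
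| $g_2=\xi_1-4\xi_2+1$ | −3 | 0 | 2 | −1 | 2 | 9 | −11 |
| $g_3=\xi_1+2\xi_2-1$ | 1 | −2 | 0 | −9 | −12 | 1 | 11 |

Each $g_i$ is constant along $d_i$, so the table verifies conditions 1 and 2. Condition 3 holds because $f_i(x_i+d_i)=-1$ for every $i$, while $f_i(x_{i+1}+d_{i+1})$ equals $3,1,3$ for $i=1,2,3$.

For $n\ge3$ and $q=3$, let $e_1,\dots,e_n$ be the standard basis. Take $K=\{0,e_1,e_2\}$, $p=2$, and

$$x_1=0,\qquad x_2=e_1,\qquad d_1=e_3,\qquad d_2=-e_3,$$

$$f_1=\xi_2-\xi_3,\qquad f_2=\xi_2+\xi_3,\qquad g_1=\xi_1-\xi_2,\qquad g_2=\xi_1+2\xi_2-1.$$

Conditions 1–3 follow by substitution.

To pass from $q$ to $q+2$ in either case, choose a vector $v$ on which the linear parts of all $f_i$ and $g_i$ are nonzero. Add the points $\pm\mu v$ to $K$, with $\mu$ large. Each function gains one positive and one negative value, so conditions 1–3 are preserved. Lemma 4.1 now applies in all the stated cases. ∎

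## 5. CONCLUSIONS

For $n\ge2$ and odd $q\ge3$, subsystems of bounded size determine the existence of a $q$-committee in exactly two cases. One is Kobylkin's case of three members on the plane. The other is the case of five members on the plane, where the exact bound is 21 inequalities. For larger odd $q$, the bound $7(q-2)$ holds for pairwise consistent plane systems with at least $q-2$ marked MCSs. We have not determined whether that bound is sharp for $q\ge7$.
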